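\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Pc{\mathscr{P}}
\def\Mc{\mathscr{M}}
\def\Wc{\mathcal{W}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\Cs{\mathsf{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\law}{law}
\allowdisplaybreaks

\title{Existence of Equilibrium for Time-Inconsistent Mean Field Games without Ellipticity: Strategies with Recall}
\author{Claude}
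\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon time-inconsistent mean field games whose volatility may be controlled, degenerate, or zero. The action set is compact. The dynamics are bounded, continuous, and Lipschitz in the state. The rewards are continuous, grow at most linearly, and are continuously differentiable in the evaluation time with a common modulus. In this class relaxed feedback equilibria need not exist: for every positive $C^1$ discount function that is not exponential, we construct a two-dimensional game without one. We prove that an equilibrium always exists once each agent may randomize privately and remember her own draws and deviations. The equilibrium condition requires the gain from a deviation of short random duration to be of smaller order than the mean duration, uniformly over times and deviations and locally uniformly in the state. We show that this condition is equivalent to an exact dynamic programming inequality. If the control acts only through a bounded Girsanov drift, deterministic durations suffice, and a deviation of length $\eps$ gains at most $O(\eps^{3/2})$. An example shows that, in general, no uniform $o(\eps)$ bound is possible with deterministic durations.
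\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{HMC,LL}, describe large populations in which each agent responds to the distribution of the others. For agents with time-consistent preferences, existence of equilibrium does not depend on noise. Lacker \cite{Lacker15} obtains relaxed Markovian equilibria under continuity, Lipschitz and growth conditions, and his volatility may be controlled or may vanish.

Much less is known for time-inconsistent preferences, such as those given by non-exponential discounting. Following Strotz \cite{Strotz}, the agent is then treated as a succession of selves. A policy is an equilibrium if no self gains, to first order in $\eps$, by overriding it for a time $\eps$; see \cite{BKM,EL,Yong}. Hern\'andez and Possama\"i \cite{HP} require this uniformly in the initial condition and derive an extended dynamic programming principle.

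The recent general existence theorems rely on nondegenerate noise. They were obtained by vanishing entropy regularization in \cite{WYZZ} for one agent and in \cite{BWYZ} for MFGs. Wang and Zhou \cite{WZ}, whose paper is our starting point, give a direct fixed-point proof on a space of Young measures and population flows. In all three works the volatility is uncontrolled and uniformly elliptic. Parabolic estimates then make continuation values continuous in the state, however the later selves break their ties.

Without ellipticity this continuity is lost. L\"u, Ma and Wang \cite{LMW} show, for one agent, that smooth data may admit no equilibrium with a continuous value. They construct a set-valued \emph{graph solution} as an upper limit of approximate cost profiles, and derive forward and viscosity inequalities for it. They obtain an equilibrium policy when the graph is single-valued. This leaves the question of whether the selves have an equilibrium when it is not, and whether mean field consistency can be met at the same time.

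Discrete time suggests an answer. There, Markov equilibria can fail to exist \cite{PY}, whereas equilibria that depend on the history do exist \cite{Goldman,Harris}. We prove a counterpart of both facts for continuous-time MFGs. Our standing hypothesis is Assumption \ref{a:main}: compact actions, bounded continuous dynamics that are Lipschitz in the state, and continuous rewards of linear growth that are $C^1$ in the evaluation time with a common modulus.
\begin{itemize}
\item If the initial law has a moment of order greater than two, an \emph{equilibrium with recall} exists (Theorem \ref{t:main}). The volatility may be controlled and degenerate, so first-order games are included. The agent follows a privately randomized plan and switches to a prescribed new plan after a deviation. Deviations of short random duration yield no first-order gain.
\item This incentive condition is equivalent to an exact dynamic programming inequality. If it holds for any sequence of duration laws, then it holds for one explicit sequence (Theorem \ref{t:char}). For time-consistent rewards it reduces to optimality.
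\item If the control acts only through a bounded Girsanov drift, the usual condition with deterministic durations holds, with gain $O(\eps^{3/2})$ (Theorem \ref{t:main}). In general no uniform $o(\eps)$ bound holds for deterministic durations (Proposition \ref{p:det}).
\item Relaxed feedback policies are not enough. For every positive $C^1$ discount function we give a game with one Brownian coordinate, one noiseless uncontrolled coordinate, and a terminal reward of linear growth. It has a relaxed feedback equilibrium if and only if the discount function is exponential (Theorem \ref{t:no}).
\end{itemize}

The main difficulty is that limits of games with short commitment have discontinuous, multivalued continuation values. The natural estimate for the gain from a deviation of length $\eps$ is then only $O(\eps)$, and two steps improve it. First, after a deviation the agent adopts the continuation that is worst for the current self, with ties broken against the selves just before her. Second, under this rule the gain is at most $\int_0^\eps f(v)dv-\eps f(\eps)+o(\eps)$ for a bounded function $f$. We know nothing about the regularity of $f$, but the leading term divided by $\eps^2$ is the derivative of a bounded function. It therefore becomes negligible when the duration is spread over many scales.

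Several ingredients are borrowed. Promised continuation values and worst punishments come from repeated games \cite{Abreu,APS}, and were applied to self-control in \cite{BRY}. Games on a time grid appear in \cite{Yong}, and selves with random tenure in \cite{HL}. Our limiting correspondence is an upper limit of profiles as in \cite{LMW}, whose weighted inequalities are the closest precedent for Lemma \ref{l:chain}. The compact set of flows is that of \cite{WZ}. The oscillating tie-break in Theorem \ref{t:no} adapts an idea from large anonymous games \cite{RSY}.

Our theorem needs continuous coefficients, so it does not contain that of \cite{WZ}, which allows measurable drifts and running rewards. Outside the Girsanov case, we obtain the pointwise upper limit over deterministic durations only where the continuation value is unique. Elsewhere we obtain the lower limit.

Section \ref{s:model} describes the model and the equilibrium concept. Section \ref{s:exist} proves the characterization and the existence theorem. Section \ref{s:no} contains the two examples.

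\subsection{Notations}

Fix $T>0$ and $\kappa>0$. We write $\langle x\rangle:=1+|x|$ and, for a continuous process, $X^*:=\sup_{s\le T}\langle X_s\rangle$. Let $\Pc_p$ be the set of probability measures on $\R^d$ with a finite $p$-th moment, and let $\Wc_2$ be the Wasserstein distance on $\Pc_2$. The space of flows $\Mc:=C([0,T];\Pc_2)$ carries the uniform metric.

Let $\Cs:=C^1([0,T])$ with $\|k\|:=\sup|k|\vee\sup|k'|$. Its elements are called \emph{profiles}: $k(\tau)$ is the value that the self at time $\tau$ assigns to a given continuation. Fix a continuous nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(\eps)\ge\eps$, and set
$$
\Kc:=\{k\in\Cs:\ \|k\|\le1,\ |k'(\tau)-k'(\tau')|\le\omega(|\tau-\tau'|)\text{ for all }\tau,\tau'\}.
$$
This is a compact, convex and symmetric subset of $\Cs$. For $k\in c\Kc$ and $t\le s$,
\begin{equation}\label{e:taylor}
|k(t)-k(s)+(s-t)k'(s)|\le c\,(s-t)\,\omega(s-t).
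\end{equation}
Expectations of profiles are Bochner integrals. The constant $C$ may change from line to line.

\section{Model Setup}\label{s:model}

The action set $U\subset\R^\ell$ is compact and contains a fixed point $a_0$. The initial law is $\nu\in\Pc_{2+\kappa}$. Given a flow $m\in\Mc$ and an action process $\alpha$, the state follows
\begin{equation}\label{e:sde}
dX_s=b(s,X_s,m_s,\alpha_s)ds+\sigma(s,X_s,m_s,\alpha_s)dW_s .
\end{equation}
The self at time $\tau$ uses the running reward $r(\tau,s,X_s,m_s,\alpha_s)$ and the terminal reward $F(\tau,X_T,m_T)$.

\begin{Assumption}\label{a:main}
\leavevmode
\begin{itemize}
\item[(i)] \textbf{Dynamics:} $b$ and $\sigma$ are bounded and continuous on $[0,T]\times\R^d\times\Pc_2\times U$, and Lipschitz in $x$ uniformly in the other variables.
\item[(ii)] \textbf{Rewards:} $r$ and $F$ are continuous, and there is $A<\infty$ such that $r(\cdot,s,x,\mu,a)$ and $F(\cdot,x,\mu)$ belong to $A\langle x\rangle\Kc$ for all $(s,x,\mu,a)$.
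\end{itemize}
\end{Assumption}

Since $\Kc$ is compact, $r$ and $F$ are also continuous as $\Cs$-valued maps. Condition (ii) covers $r=\lambda(s-\tau)f$ and $F=\lambda(T-\tau)g$ for any $C^1$ discount function $\lambda$, extended to negative arguments, and continuous $f,g$ of linear growth.

A \emph{control} starting at time $t$, for the flow $m$, is a pair $(X,\Lambda)$ on some probability space with a filtration $(\Gc_s)$. Here $X$ is continuous and adapted, $\Lambda$ is progressively measurable with values in the probability measures on $U$, and
\begin{equation}\label{e:mp}
\varphi(X_s)-\int_t^s\!\int_U\Big[b\cdot D\varphi+\tfrac12\tr(\sigma\sigma^TD^2\varphi)\Big](v,X_v,m_v,a)\,\Lambda_v(da)\,dv,\qquad s\in[t,T],
\end{equation}
is a martingale for each $\varphi\in C_c^2(\R^d)$. It is a control \emph{from} $(t,x)$ if $X_t=x$. For $s<t$ we put $X_s=X_t$ and $\Lambda_s=\delta_{a_0}$. Convergence in law refers to $(X,ds\,\Lambda_s(da))$, with the uniform and weak topologies. We use three standard facts; see \cite{ENJ,Lacker15} and, for (R3), also \cite[Section 2]{Lacker17}.
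\begin{itemize}
\item[(R1)] For $p\ge2$ and all controls and flows, $\E\sup_{s\le v\le s'}|X_v-X_s|^p\le C_p|s'-s|^{p/2}$.
\item[(R2)] If $S\in[t,T]$ is a stopping time, the conditional law given $\Gc_S$ of the part of $(X,\Lambda)$ after $S$ is a.s.\ the law of a control from $(S,X_S)$.
\item[(R3)] Every control from $(t,x)$ is a limit in law of controls $(X,\delta_\alpha)$, where $\alpha$ is a progressively measurable $U$-valued process and $X$ solves \eqref{e:sde} from $(t,x)$.
\end{itemize}
To a control we associate the random profiles
$$
\tilde r_s:=\int_U r(\cdot,s,X_s,m_s,a)\Lambda_s(da),\qquad
\Xi_s:=\int_s^T\tilde r_v\,dv+F(\cdot,X_T,m_T).
$$
Since $\Xi_t\in A(T+1)X^*\Kc$, there is a constant $L_0$ such that
\begin{equation}\label{e:L0}
\E\,\Xi_t\in L_0\langle x\rangle\Kc\quad\text{for every flow and every control from }(t,x).
\end{equation}

We now describe an agent who remembers what she has done. Besides her state she carries a \emph{promise}, which is the profile of the continuation she currently intends to follow.

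\begin{Definition}
A \emph{promise correspondence} is a set-valued map $\Gamma$ from $[0,T]\times\R^d$ to $\Cs$ with nonempty values and closed graph, such that $\Gamma(t,x)\subset L\langle x\rangle\Kc$ for some constant $L$.

Given $\Gamma$ and $m$, a \emph{plan} is a control with a right-continuous filtration such that $\E[\Xi_S|\Gc_S]\in\Gamma(S,X_S)$ a.s.\ for every stopping time $S$ between its starting time and $T$.

A \emph{reset rule} is a Borel map $(t,s,y)\mapsto R_t(s,y)\in\Gamma(s,y)$, defined for $t\le s$.
\end{Definition}

The self at time $t$ holds control until $u:=(t+\eps)\wedge T$. If she follows the current plan, her successors continue it. If she leaves it, they start a new plan with promise $R_t(u,X_u)$. She may leave at once or wait for a favorable moment. Accordingly, a \emph{deviation} at $(t,x)$ consists of a control from $(t,x)$, a stopping time $S\in[t,T]$ at which she leaves, and the $\Gc_S$-measurable promise $K\in\Gamma(S,X_S)$ that she gives up. Its gain is
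\begin{equation}\label{e:gain}
G(\eps):=\E\Big[\mathbf 1_{\{S<u\}}\Big(\int_S^u\tilde r_s(t)\,ds+R_t(u,X_u)(t)-K(t)\Big)\Big],\qquad u=(t+\eps)\wedge T .
\end{equation}
We do not restrict the control before $S$, which only enlarges the set of deviations. When $\Gamma$ is single-valued and $S=t$, \eqref{e:gain} is the usual gain from a spike variation.

\begin{Definition}\label{d:eq}
A triple $(\Gamma,R,m)$ is an \emph{equilibrium with recall} if the following hold.
\begin{itemize}
\item[(a)] \textit{(Promise keeping)} For all $(t,x)$ and $k\in\Gamma(t,x)$, some plan from $(t,x)$ has $\E\,\Xi_t=k$.
\item[(b)] \textit{(Equilibrium response)} There are probability measures $\rho_n$ on $(0,1/n]$, $n\ge2$, and numbers $\gamma_n\downarrow0$ such that, for every $(t,x)\in[0,T)\times\R^d$ and every deviation at $(t,x)$,
\begin{equation}\label{e:resp}
\int G(\eps)\,\rho_n(d\eps)\le\gamma_n\langle x\rangle\int\eps\,\rho_n(d\eps).
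\end{equation}
\item[(c)] \textit{(Consistency)} Some plan starting at time $0$ has $X_0\sim\nu$ and $\law(X_s)=m_s$ for all $s$.
\end{itemize}
\end{Definition}

\begin{Remark}
The measure $\rho_n$ is the law of the time for which a self holds control, and she does not know this time in advance. Condition (b) is imposed at every state and every promise, on or off the equilibrium path. Like the definition in \cite{HP}, it is uniform. It implies $\liminf_{\eps\downarrow0}G(\eps)/\eps\le0$ for every deviation. Condition (a) implies $\Gamma(T,x)=\{F(\cdot,x,m_T)\}$.
\end{Remark}

\section{Existence of Equilibrium as a Limit of Games with Short Commitment}\label{s:exist}

Assumption \ref{a:main} is in force throughout. We first express condition (b) in a form that survives passage to a limit. We then solve games on finer and finer time grids and take their upper limit.

\subsection{Characterization of the equilibrium response}

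For a promise correspondence $\Gamma$ and $\eta>0$, define
\begin{gather*}
J(s,y):=\min_{k\in\Gamma(s,y)}k(s),\qquad
q(s,y):=\max\{k'(s):k\in\Gamma(s,y),\ k(s)=J(s,y)\},\\
J_\eta(s,y):=\min_{k\in\Gamma(s,y)}\big(k(s)-\eta k'(s)\big),\qquad
q_\eta:=\frac{J-J_\eta}{\eta}.
\end{gather*}
The functions $J$ and $J_\eta$ are lower semicontinuous, because the graph of $\Gamma$ is compact over bounded sets. Since $\Gamma(s,y)$ is compact,
\begin{equation}\label{e:qeta}
q_\eta(s,y)=\max_{k\in\Gamma(s,y)}\Big(k'(s)-\frac{k(s)-J(s,y)}{\eta}\Big)\ \downarrow\ q(s,y)\quad\text{as }\eta\downarrow0,
\qquad |q_\eta(s,y)|\le L\langle y\rangle .
\end{equation}
In particular $q$ is Borel. A Borel set with nonempty compact sections has a Borel selection \cite[Theorem 18.18]{Kechris}. Hence there is a reset rule $R^*$, independent of $t$, with
$$
R^*(s,y)(s)=J(s,y),\qquad R^*(s,y)'(s)=q(s,y).
$$
Let $\rho_n^*$ be the probability measure on $[n^{-2},n^{-1}]$ with density proportional to $\eps^{-2}$.

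For a control from $(t,x)$ with $t<T$, and $\psi(s):=e^{-(s-t)/\eta}$, consider the inequality
\begin{equation}\label{e:res}
J(t,x)\ge\E\Big[\int_t^T\psi(s)\Big(\tilde r_s(s)+\frac1\eta J_\eta(s,X_s)\Big)ds+\psi(T)F(T,X_T,m_T)\Big].
\end{equation}
The next lemma obtains it by adding up the incentive constraints of consecutive selves. The \emph{upper limit} of a sequence of sets $\Gamma^n$ is the set of limits of sequences $z_j\in\Gamma^{n_j}$ with $n_j\to\infty$.

\begin{Lemma}\label{l:chain}
Let $\Gamma^n$ be sets of triples $(s,y,k)$ with $k\in L\langle y\rangle\Kc$, whose upper limit lies in the graph of $\Gamma$. Let $(t_n,x_n,m^n)\to(t,x,m)$ with $t<T$. Let $(X^n,\Lambda^n)$ be controls from $(t_n,x_n)$ for $m^n$ that converge in law to a control $(X,\Lambda)$ from $(t,x)$ for $m$.

For each $n$, let $t_n=T_0<\dots<T_N=T$ be a possibly random partition with mesh at most $h_n$, where $h_n\to0$ is deterministic. Let $K_i$ be random profiles with $(T_i,X^n_{T_i},K_i)\in\Gamma^n$. Assume that $K_N=F(\cdot,X^n_T,m^n_T)$, and that $K_0$ is deterministic with $K_0(t_n)\to J(t,x)$. Put
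$$
g_i:=\int_{T_i}^{T_{i+1}}\tilde r^n_s(T_i)\,ds+K_{i+1}(T_i)-K_i(T_i).
$$
If $\limsup_n\E\sum_{i<N}\psi(T_i)g_i\le0$, then \eqref{e:res} holds for $(X,\Lambda)$.
\end{Lemma}

\begin{proof}
Constants in this proof may depend on $\eta$.

\textbf{Step 1.} Let $\Delta_i:=T_{i+1}-T_i$. For $k\in\Kc$, the derivative $(\psi k)'=-\eta^{-1}\psi\,(k-\eta k')$ has modulus of continuity $C\omega$. Expanding $\psi K_{i+1}$ at $T_{i+1}$ gives
$$
(\psi K_{i+1})(T_i)=(\psi K_{i+1})(T_{i+1})+\frac{\Delta_i}{\eta}\psi(T_{i+1})(K_{i+1}-\eta K_{i+1}')(T_{i+1})+O\big((X^n)^*\Delta_i\,\omega(h_n)\big).
$$
Summing over $i$, we obtain
\begin{equation}\label{e:tele}
\sum_{i<N}\psi(T_i)g_i=\int_{t_n}^T\psi(s)\tilde r^n_s(s)\,ds+\frac{I_n}{\eta}+\psi(T)K_N(T)-\psi(t_n)K_0(t_n)+O\big((X^n)^*\omega(h_n)\big),
\end{equation}
where $I_n:=\sum_{i<N}\Delta_i\psi(T_{i+1})(K_{i+1}-\eta K'_{i+1})(T_{i+1})$. By (R1), the variables $(X^n)^*$ are bounded in $L^2$. Convergence in law therefore gives convergence of the expected integral and terminal terms in \eqref{e:tele}. It remains to prove
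\begin{equation}\label{e:In}
\liminf_n\E I_n\ge\E\int_t^T\psi(s)J_\eta(s,X_s)\,ds .
\end{equation}

\textbf{Step 2.} Let $\phi\le J_\eta$ be Lipschitz on $[0,T]\times\R^d$, and let $M<\infty$. By compactness and the assumption on the upper limit,
$$
\liminf_n\ \inf\{k(s)-\eta k'(s)-\phi(s,y):(s,y,k)\in\Gamma^n,\ \langle y\rangle\le M\}\ge0 .
$$
Consequently,
$$
\E I_n\ge\E\sum_{i<N}\Delta_i\psi(T_{i+1})\phi(T_{i+1},X^n_{T_{i+1}})-o(1)-C_\phi\E\big[(X^n)^*\mathbf 1_{\{(X^n)^*>M\}}\big].
$$
The sum differs from $\int_{t_n}^T\psi(s)\phi(s,X^n_s)ds$ by at most $C_\phi\big(h_n(X^n)^*+\sup_{|s-s'|\le h_n}|X^n_s-X^n_{s'}|\big)$. This tends to zero in $L^1$, by (R1) with $p=4$. Letting $n\to\infty$ and then $M\to\infty$ yields \eqref{e:In} with $\phi$ in place of $J_\eta$. Finally, $J_\eta$ is lower semicontinuous with linear growth, so it is an increasing limit of Lipschitz functions. Monotone convergence gives \eqref{e:In}.
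\end{proof}

\begin{Theorem}[Characterization of the equilibrium response]\label{t:char}
Let $m\in\Mc$, and let $\Gamma$ be a promise correspondence satisfying Definition \ref{d:eq}(a). The following are equivalent.
\begin{itemize}
\item[(i)] Condition (b) holds for some reset rule and some sequence $(\rho_n)$.
\item[(ii)] Inequality \eqref{e:res} holds for all $\eta>0$, all $(t,x)$ with $t<T$, and all controls from $(t,x)$.
\item[(iii)] For all $(t,x)$, all $u\in[t,T]$ and all controls from $(t,x)$,
\begin{equation}\label{e:dpp}
J(t,x)\ge\E\Big[\int_t^u\big(\tilde r_s(s)-q(s,X_s)\big)ds+J(u,X_u)\Big].
\end{equation}
\item[(iv)] Condition (b) holds for $R^*$ and $(\rho_n^*)$, with $\gamma_n=C\big(1/\log n+\omega(1/n)\big)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Clearly (iv) implies (i).

\textbf{Step 1.} We show that (i) implies (ii). Fix a control from $(t,x)$. Let $\eps_1,\eps_2,\dots$ be independent with law $\rho_n$, and independent of $\Gc_T$. Put $T_i:=(t+\eps_1+\dots+\eps_i)\wedge T$ and $N:=\min\{i:T_i=T\}$. Wald's identity gives $\E N\,\E\eps_1\le T+1$. Take $K_0=R^*(t,x)$ and $K_{i+1}=R_{T_i}(T_{i+1},X_{T_{i+1}})$.

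Condition on $\eps_1,\dots,\eps_i$ and on the past up to $T_i$. On $\{i<N\}$, (R2) shows that the conditional mean of $g_i$ is the left side of \eqref{e:resp} for a deviation at $(T_i,X_{T_i})$ with $S=T_i$ and $K=K_i$. Since $|g_i|\le CX^*$ and $\E N<\infty$, we may sum to get
$$
\E\sum_{i<N}\psi(T_i)g_i\le\gamma_n\,\E X^*\,\E N\,\E\eps_1\le\gamma_n(T+1)\E X^*\to0 .
$$
Now apply Lemma \ref{l:chain}, with the same control for every $n$ and with $\Gamma^n$ equal to the graph of $\Gamma$.

\textbf{Step 2.} We show that (ii) implies (iii). Fix a control from $(t,x)$ and set
$$
j(s):=\E J(s,X_s),\qquad c_\eta(s):=\E\big[\tilde r_s(s)-q_\eta(s,X_s)\big].
$$
These functions are bounded uniformly in $\eta$, and $j$ is lower semicontinuous by Fatou's lemma. We have $J_\eta/\eta=J/\eta-q_\eta$. Thus (R2) and \eqref{e:res} give, for every $u\in[t,T]$,
$$
j(u)\ge j_\eta(u):=\int_u^Te^{-(s-u)/\eta}\Big(\frac{j(s)}\eta+c_\eta(s)\Big)ds+e^{-(T-u)/\eta}j(T).
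$$
The function $j_\eta$ is absolutely continuous, and $j_\eta'=(j_\eta-j)/\eta-c_\eta\le-c_\eta$ a.e. Hence
$$
J(t,x)=j(t)\ge j_\eta(t)\ge j_\eta(u)+\int_t^uc_\eta(s)\,ds .
$$
Up to $O(\eta)$, $j_\eta(u)$ is an average of $j$ that concentrates at $u$. Lower semicontinuity gives $\liminf_{\eta\downarrow0}j_\eta(u)\ge j(u)$. The last integral converges by \eqref{e:qeta}, and \eqref{e:dpp} follows.

\textbf{Step 3.} We show that (iii) implies (iv). Fix a deviation at $(t,x)$ and use the rule $R^*$. On $\{S<u\}$, \eqref{e:taylor} gives
\begin{align*}
R^*(u,X_u)(t)&\le J(u,X_u)-(u-t)\,q(u,X_u)+LX^*\eps\,\omega(\eps),\\
K(t)&\ge J(S,X_S)-(S-t)K'(S)-LX^*\eps\,\omega(\eps).
\end{align*}
Also $\tilde r_s(t)\le\tilde r_s(s)+AX^*\eps$ for $s\in[t,u]$. Insert these bounds in \eqref{e:gain}, and apply \eqref{e:dpp} from $(S,X_S)$ by means of (R2). We obtain
\begin{equation}\label{e:G1}
G(\eps)\le\E\Big[\mathbf 1_{\{S<u\}}\Big((S-t)K'(S)+\int_S^uq(s,X_s)\,ds-(u-t)q(u,X_u)\Big)\Big]+C\langle x\rangle\eps\,\omega(\eps).
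\end{equation}
For $v\ge0$ let $s_v:=(t+v)\wedge T$, and define the random function
$$
f(v):=K'(S)\mathbf 1_{\{s_v\le S\}}+q(s_v,X_{s_v})\mathbf 1_{\{s_v>S\}} .
$$
It does not depend on $\eps$, and $|f|\le LX^*$. The random variable under the expectation in \eqref{e:G1} equals $\int_0^\eps f(v)dv-\eps f(\eps)$. On $\{S\ge u\}$ this holds because $f$ is constant on $[0,\eps]$, and on $\{S<u\}$ it is a direct computation. Moreover,
$$
\frac1{\eps^2}\Big(\int_0^\eps f(v)\,dv-\eps f(\eps)\Big)=-\frac{d}{d\eps}\Big(\frac1\eps\int_0^\eps f(v)\,dv\Big)\quad\text{for a.e. }\eps .
$$
The function being differentiated is locally Lipschitz and bounded by $LX^*$. Therefore
$$
\int_{n^{-2}}^{n^{-1}}G(\eps)\frac{d\eps}{\eps^2}\le2L\,\E X^*+C\langle x\rangle\,\omega(1/n)\log n,
\qquad\text{while}\qquad\int_{n^{-2}}^{n^{-1}}\eps\,\frac{d\eps}{\eps^2}=\log n .
$$
Since $\E X^*\le C\langle x\rangle$, this is (iv).
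\end{proof}

\begin{Remark}\label{r:cons}
Two special cases connect Definition \ref{d:eq} with the usual notions.
\begin{itemize}
\item[(1)] Suppose $r$ and $F$ do not depend on $\tau$. Then $q=0$, and \eqref{e:dpp} with $u=T$ shows that every promise equals the optimal value. So every plan is optimal, and $m$ is an ordinary MFG equilibrium.
\item[(2)] Suppose $\Gamma(t,x)=\{k\}$ at some point. Since the graph is closed, $l'(s)\to k'(t)$ uniformly over $l\in\Gamma(s,y)$ as $(s,y)\to(t,x)$. By (R1), the expectation in \eqref{e:G1} is then $o(\eps)$. Thus $\limsup_{\eps\downarrow0}G(\eps)/\eps\le0$ under $R^*$, uniformly over deviations at $(t,x)$.
\end{itemize}
\end{Remark}

\subsection{Games on a time grid}

Let $h=h_n:=T2^{-n}$ and $\T_n:=\{0,h,2h,\dots,T\}$. Let $U_n\subset U$ be increasing finite sets with dense union. An \emph{$n$-step control} is a solution of \eqref{e:sde}, started at a point of $\T_n$, whose action on each cell $[s,s+h)$ is constant, lies in $U_n$, and is $\Gc_s$-measurable.

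\begin{Lemma}\label{l:step}
Let $(t_n,x_n,m^n)\to(t,x,m)$ with $t_n\in\T_n$, possibly along a subsequence. Every control from $(t,x)$ for $m$ is the limit in law of $n$-step controls from $(t_n,x_n)$ for $m^n$.
\end{Lemma}

\begin{proof}
By (R3) and a diagonal argument, it suffices to treat a solution $X$ of \eqref{e:sde}. We may assume that $W$ and $\alpha$ are defined on $[0,T]$. On each cell, let $\alpha^n$ be a point of $U_n$ nearest to the average of $\alpha$ over the preceding cell, with an arbitrary choice on the first cell. Then $\alpha^n\to\alpha$ in measure. Let $X^n$ be the corresponding solution from $(t_n,x_n)$ for $m^n$. By Gronwall's inequality, $\E\sup_s|X^n_s-X_s|^2$ is at most a constant times
$$
|x_n-x|^2+|t_n-t|+\E\int_0^T\big|(b,\sigma)(s,X_s,m^n_s,\alpha^n_s)-(b,\sigma)(s,X_s,m_s,\alpha_s)\big|^2ds ,
$$
which tends to zero.
\end{proof}

Fix $n$ and $m\in\Mc$. We define profiles $w(s,x)$, $s\in\T_n$, backward from $w(T,x):=F(\cdot,x,m_T)$. For $a\in U_n$, let $X$ solve \eqref{e:sde} from $(s,x)$ with the constant action $a$, and put
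$$
w^a(s,x):=\E\Big[\int_s^{s+h}\tilde r_v\,dv+w(s+h,X_{s+h})\Big].
$$
Let $p(\cdot|s,x)$ be the probability vector on $U_n$ with weights proportional to
$$
\Big(w^a(s,x)(s)-\max_{a'\in U_n}w^{a'}(s,x)(s)+h^2\Big)^+ ,
$$
and set $w(s,x):=\sum_ap(a|s,x)w^a(s,x)$. The \emph{grid policy} draws an action from $p(\cdot|s,X_s)$ at each $s\in\T_n\setminus\{T\}$ and keeps it for one cell. Under this policy $\E\,\Xi_s=w(s,x)$, so $w(s,x)\in L_0\langle x\rangle\Kc$ by \eqref{e:L0}.

The vector $p$ charges only actions that are within $h^2$ of being optimal for the self at time $s$. Hence every $n$-step control satisfies
\begin{equation}\label{e:one}
\E\Big[\int_s^{s+h}\tilde r_v(s)\,dv+w(s+h,X_{s+h})(s)\Big]-\E\big[w(s,X_s)(s)\big]\le h^2
\end{equation}
at each grid time $s<T$ from its start onward.

By (R1), there is $C^*$ such that the flow of marginals of every control started from $\nu$ at time $0$ lies in
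$$
\Mc_0:=\Big\{m\in\Mc:\ m_0=\nu,\ \Wc_2^2(m_s,m_t)\le C^*|t-s|,\ \int|x|^{2+\kappa}m_t(dx)\le C^*\text{ for all }s,t\Big\}.
$$
This set is convex, and it is compact by the Arzel\`a--Ascoli theorem.

\begin{Lemma}\label{l:fix}
For each $n$ there is $m^n\in\Mc_0$ such that the grid policy for $m^n$, started from $\nu$, has marginals $m^n$.
\end{Lemma}

\begin{proof}
Let $\Phi(m)\in\Mc_0$ be the flow generated by the grid policy for $m$. For a constant action, the solution of \eqref{e:sde} depends continuously on $(x,m)$ in $L^2$. By backward induction, $w^a$, $p$ and $w$ are continuous in $(x,m)$. For $\varphi\in C_b(\R^d)$ and $s\le T$, the quantity $\int\varphi\,d\Phi(m)_s$ is a finite iterated integral against kernels that are weakly continuous in $(x,m)$. It is therefore continuous in $m$.

These functionals of a flow generate a locally convex Hausdorff topology on curves of signed measures. By compactness, that topology agrees with the metric on $\Mc_0$. The Schauder--Tychonoff theorem gives a fixed point of $\Phi$.
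\end{proof}

\subsection{The limiting correspondence}

Let $w^n$ be the profiles associated with $m^n$, and let $\T:=\bigcup_n\T_n$. Pass to a subsequence along which $m^n\to m\in\Mc_0$ and $w^n(s,y)$ converges for all $(s,y)\in\T\times\mathbb Q^d$. Define $\Gamma$ by letting its graph be the upper limit of
$$
\Gamma^n:=\{(s,y,w^n(s,y)):s\in\T_n,\ y\in\R^d\}.
$$
An upper limit is closed, and $\Kc$ is compact. So $\Gamma$ is a promise correspondence with $L=L_0$.

\begin{Proposition}\label{p:plan}
The pair $(\Gamma,m)$ satisfies conditions (a) and (c) of Definition \ref{d:eq}.
\end{Proposition}

\begin{proof}
Let $k\in\Gamma(t,x)$. Along a subsequence, choose $(t_n,x_n)\to(t,x)$ with $t_n\in\T_n$ and $w^n(t_n,x_n)\to k$. If $t=T$, then $k=F(\cdot,x,m_T)$ by (R1), and (a) is trivial. Suppose $t<T$, and let $(X^n,\Lambda^n)$ be the grid policy for $m^n$ run from $(t_n,x_n)$.

\textbf{Step 1.} For $s\in\T\cap(t,T]$, put $K^n_s:=w^n(s,X^n_s)$ if $s\in\T_n$ and $s\ge t_n$, and $K_s^n:=0$ otherwise. For fixed $s$ and large $n$, $K^n_s$ is the conditional expectation of $\Xi^n_s$ given the states up to time $s$ and the actions before time $s$.

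By (R1) and the compactness of $U$ and $\Kc$, the laws of $(X^n,\Lambda^n,(K^n_s)_s)$ are tight. Let $(X,\Lambda,(K_s)_s)$ be a limit point. Let $\Gc^0_s$ be generated by $X$ and $dv\,\Lambda_v(da)$ on $[0,s]$, and by the $K_v$ with $v\le s$.

The variable $\Xi_s$ and the process \eqref{e:mp} are continuous functions of $(X,\Lambda,m)$. They and the $K^n_s$ are uniformly integrable along the sequence. We may therefore pass to the limit against bounded continuous functions of the past. It follows that \eqref{e:mp} is a $(\Gc^0_s)$-martingale, that $\E\,\Xi_t=k$, and that
\begin{equation}\label{e:Ks}
\E[\Xi_s|\Gc^0_s]=K_s\in\Gamma(s,X_s)\quad\text{a.s. for }s\in\T\cap(t,T].
\end{equation}
The inclusion follows from Skorokhod's representation and the definition of $\Gamma$.

\textbf{Step 2.} Set $\Gc_s:=\Gc^0_{s+}$ and $\Gc_T:=\Gc^0_T$. The martingales \eqref{e:mp} are bounded and continuous, so they remain martingales. Let $S$ be a $(\Gc_s)$-stopping time. Let $S_j$ be the first point of $\T_j$ strictly after $S$, with $S_j=T$ if $S=T$. Then $S_j\downarrow S$, each $S_j$ is a $(\Gc^0_s)$-stopping time, and $\Gc_S=\bigcap_j\Gc^0_{S_j}$. By \eqref{e:Ks},
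$$
\E[\Xi_{S_j}|\Gc^0_{S_j}]=K_{S_j}\in\Gamma(S_j,X_{S_j}).
$$
By reverse martingale convergence and the continuity of $s\mapsto\Xi_s$, the left side tends to $\E[\Xi_S|\Gc_S]$ in $L^1$. The graph of $\Gamma$ is closed, so $(X,\Lambda)$ is a plan. This proves (a).

For (c), repeat the argument with the grid policies started from $\nu$ at time $0$. Their marginals are $m^n$, so the limiting plan has marginals $m$.
\end{proof}

\begin{Proposition}\label{p:resp}
The pair $(\Gamma,m)$ satisfies statement (ii) of Theorem \ref{t:char}.
\end{Proposition}

\begin{proof}
Fix $\eta>0$ and a control from $(t,x)$ with $t<T$. Along a subsequence, choose $(t_n,x_n)\to(t,x)$ with $w^n(t_n,x_n)\to R^*(t,x)$. Approximate the control by $n$-step controls from $(t_n,x_n)$, as in Lemma \ref{l:step}. Let the $T_i$ be the grid times, and put $K_i:=w^n(T_i,X^n_{T_i})$. By \eqref{e:one}, $\E g_i\le h_n^2$, and there are at most $T/h_n$ terms. Lemma \ref{l:chain} applies.
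\end{proof}

\subsection{Deterministic durations and the existence theorem}

The following condition says that the control changes the law of the state by a Girsanov transformation. It does not require ellipticity.

\begin{Assumption}\label{a:gir}
The volatility $\sigma$ does not depend on $a$, and there is a bounded Borel function $\beta$ with
$b(s,x,\mu,a)-b(s,x,\mu,a_0)=\sigma(s,x,\mu)\beta(s,x,\mu,a)$.
\end{Assumption}

As before, there is a reset rule $\hat R$ such that $\hat R_t(s,y)$ minimizes $k(t)$ over $k\in\Gamma(s,y)$.

\begin{Proposition}\label{p:gir}
Under Assumption \ref{a:gir} and the rule $\hat R$, every deviation at $(t,x)$ satisfies $G(\eps)\le C\langle x\rangle\eps^{3/2}$ for all $\eps>0$. If also $\sigma\sigma^T\ge cI$ for some $c>0$, then $\Gamma$ is single-valued.
\end{Proposition}

\begin{proof}
\textbf{Step 1.} Let $P^n_{s,u}$ be the transition operator of \eqref{e:sde} with action $a_0$ and flow $m^n$. Take an $n$-step control for $m^n$ and grid times $s\le u$. Weighting by the stochastic exponential of $-\int_s^u\beta\cdot dW$ turns its dynamics on $[s,u]$ into those of $a_0$. Conditionally on $\Gc_s$, this weight is within $C\sqrt{u-s}$ of $1$ in $L^2$. By uniqueness in law and the Cauchy--Schwarz inequality,
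\begin{equation}\label{e:g1}
\big\|\E[w^n(u,X_u)|\Gc_s]-P^n_{s,u}w^n(u,\cdot)(X_s)\big\|\le C\langle X_s\rangle\sqrt{u-s}.
\end{equation}
Applying this to the grid policy from $(s,y)$ gives
\begin{equation}\label{e:g2}
\big\|w^n(s,y)-P^n_{s,u}w^n(u,\cdot)(y)\big\|\le C\langle y\rangle\sqrt{u-s}.
\end{equation}

\textbf{Step 2.} Fix $t\le s<u\le T$, $k\in\Gamma(s,y)$, and a control from $(s,y)$. Along a subsequence, choose grid times $s_n\to s$ and $u_n\to u$, and points $y_n\to y$, with $w^n(s_n,y_n)\to k$. Let $(X^n,\Lambda^n)$ be given by Lemma \ref{l:step}. For grid times $v\in[s_n,u_n]$ put
$$
e_v:=\E\,w^n(v,X^n_v)-\E\,w^n(u_n,X^n_{u_n}).
$$
Then $e_{u_n}=0$, and $\|e_v\|\le C\langle y_n\rangle\sqrt{u_n-s_n}$ by \eqref{e:g1} and \eqref{e:g2}. Summing \eqref{e:one} over $v\in[s_n,u_n)$ yields
$$
\sum_v\E\int_v^{v+h_n}\tilde r^n_{v'}(v)\,dv'-e_{s_n}(s_n)+\sum_v\big(e_{v+h_n}(v)-e_{v+h_n}(v+h_n)\big)\le Th_n .
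$$
The last sum is at most $(u_n-s_n)\max_v\|e_v\|$ in absolute value. Replacing $e_{s_n}(s_n)$ by $e_{s_n}(t)$ costs at most $|s_n-t|\,\|e_{s_n}\|$. Replacing the evaluation time in the running reward by $t$ costs at most $C\langle y\rangle(u-t)^2+o(1)$. Hence
$$
\E\Big[\int_{s_n}^{u_n}\tilde r^n_v(t)\,dv+w^n(u_n,X^n_{u_n})(t)\Big]-w^n(s_n,y_n)(t)\le C\langle y\rangle(u-t)^{3/2}+o(1).
$$
By Skorokhod's representation, Fatou's lemma with uniformly integrable lower bounds, and the definition of $\Gamma$,
$$
\E\Big[\int_s^u\tilde r_v(t)\,dv+\min_{l\in\Gamma(u,X_u)}l(t)\Big]-k(t)\le C\langle y\rangle(u-t)^{3/2}.
$$
Applying this at $(s,y,k)=(S,X_S,K)$ through (R2) proves the bound on $G$.

\textbf{Step 3.} Suppose $\sigma\sigma^T\ge cI$. Fix $(t,x)$ with $t<T$, and $u\in\T\cap(t,T]$. By the Krylov--Safonov estimate \cite{KS}, the functions $(s,y)\mapsto P^n_{s,u}w^n(u,\cdot)(y)(\tau)$ are equicontinuous near $(t,x)$, uniformly in $n$ and $\tau$. Choose $(s,y)\in\T\times\mathbb Q^d$ close enough to $(t,x)$. By \eqref{e:g2}, every $k\in\Gamma(t,x)$ lies within $C\langle x\rangle\sqrt{u-t}$ of $\lim_nw^n(s,y)$ in the supremum norm. Letting $u\downarrow t$ shows that $\Gamma(t,x)$ is a singleton.
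\end{proof}

\begin{Theorem}[Existence of equilibrium with recall]\label{t:main}
Let Assumption \ref{a:main} hold and let $\nu\in\Pc_{2+\kappa}$. Then there is an equilibrium with recall $(\Gamma,R^*,m)$. Its reset rule does not depend on which self deviated, and condition (b) holds for the durations $\rho_n^*$.

If Assumption \ref{a:gir} also holds, then $(\Gamma,\hat R,m)$ is an equilibrium with recall in which $G(\eps)\le C\langle x\rangle\eps^{3/2}$ for every deviation at every $(t,x)$ and every $\eps>0$.
\end{Theorem}

\begin{proof}
Proposition \ref{p:plan} gives (a) and (c). Proposition \ref{p:resp} and Theorem \ref{t:char} give (b) for $R^*$ and $\rho^*_n$. The last statement is Proposition \ref{p:gir}, with $\rho_n=\delta_{1/n}$.
\end{proof}

\section{Two Nonexistence Results}\label{s:no}

\subsection{Relaxed feedback equilibria}

Let $\lambda\in C^1([0,T];(0,\infty))$ with $\lambda(0)=1$. The state is $(X,Z)\in\R^2$, the action set is $U=[-1,1]$, and $\nu=\delta_0\otimes\mathsf u$, where $\mathsf u$ is the uniform law on $[-\frac12,\frac12]$. Define
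$$
\bar m_s:=\tfrac12\big(N(s,s)+N(-s,s)\big)\otimes\mathsf u,\qquad
D(s,\mu):=\frac{1\wedge\Wc_2(\mu,\bar m_s)}{4T},\qquad
\theta(\mu):=\Big(\int z\,\mu(dx,dz)\Big)^+ ,
$$
where $N(\pm s,s)$ is the normal law with mean $\pm s$ and variance $s$. Put $p(z,\mu):=e^{-1/\theta(\mu)}\sin(\pi z/\theta(\mu))$, with $p:=0$ if $\theta(\mu)=0$. The dynamics are
\begin{equation}\label{e:exdyn}
dX_s=\alpha_s\,ds+dW_s,\qquad dZ_s=D(s,m_s)\,ds,
\end{equation}
and the payoff of the self at time $t$ is
\begin{equation}\label{e:expay}
\E\Big[-\int_t^T\lambda(s-t)\,\lambda(T-s)\alpha_s\,ds+\lambda(T-t)\big(1+p(Z_T,m_T)\big)X_T\Big].
\end{equation}
Thus $\lambda$ discounts the running reward $-\lambda(T-s)a$ and the terminal reward $(1+p)x$. Assumptions \ref{a:main} and \ref{a:gir} hold.

A \emph{relaxed feedback policy} is a Borel map from $(s,x,z)$ to the probability measures on $U$. Only its mean matters here, and \eqref{e:exdyn} is well posed for every such policy. As in \cite{WZ}, a \emph{relaxed feedback equilibrium} is a policy and a flow with two properties. The policy generates the flow from $\nu$. At every $(t,x,z)$ with $t<T$, switching to any other such policy on $[t,t+\eps]$ has a gain $G(\eps)$ with $\limsup_{\eps\downarrow0}G(\eps)/\eps\le0$.

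\begin{Lemma}\label{l:exp}
If $v\lambda(v)=\int_0^v\lambda(u)\lambda(v-u)\,du$ for all $v\in[0,T]$, then $\lambda$ is an exponential function.
\end{Lemma}

\begin{proof}
The identity is preserved when $\lambda$ is multiplied by $e^{cv}$, so we may assume $\lambda'(0)=0$. Write $\lambda=1+g$ and $I(v):=\int_0^vg$. The identity becomes $vg=2I+g*g$, that is, $(I/v^2)'=(g*g)/v^3$, and $I/v^2\to0$ as $v\downarrow0$.

Let $M(v):=\sup_{0<u\le v}|g(u)|/u$, which is continuous with $M(0+)=0$. For $u\le v$ we have $|g*g|(u)\le M(v)^2u^3/6$. Hence $|I(u)|\le M(v)^2u^3/6$ and $|g(u)|\le M(v)^2u^2/2$. Thus $M(v)\le TM(v)^2/2$, so $M$ takes no value in $(0,2/T)$. It follows that $M\equiv0$.
\end{proof}

\begin{Theorem}[Nonexistence of relaxed feedback equilibrium]\label{t:no}
The game \eqref{e:exdyn}--\eqref{e:expay} has a relaxed feedback equilibrium if and only if $\lambda$ is an exponential function on $[0,T]$.
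\end{Theorem}

\begin{proof}
The law $\frac12(N(s,s)+N(-s,s))$ has density $\varrho(s,x)=e^{-s/2}\cosh(x)\,(2\pi s)^{-1/2}e^{-x^2/2s}$. It is the law at time $s$ of the solution of $dX=\tanh(X)ds+dW$, $X_0=0$. If $\lambda$ is exponential and $m=\bar m$, then $p=0$ and all policies have the same payoff. So the policy $\delta_{\tanh x}$ and the flow $\bar m$ form an equilibrium.

Conversely, suppose that an equilibrium exists, with flow $m$. Put $d_s:=\int_0^sD(v,m_v)dv$, so that $Z_s=Z_0+d_s$ and $\theta:=\theta(m_T)=d_T$.

\textbf{Step 1.} We derive the pointwise response condition. Fix a starting value $z$ of $Z$. Write $p=p(z+d_T,m_T)$, and let $\alpha(s,x)$ be the mean of the policy at $(s,x,z+d_s)$. Since $\E X_T=x+\E\int_t^T\alpha\,ds$, the payoff at $(t,x)$ is $\lambda(T-t)(1+p)x+H(t;t,x)$, where
\begin{gather*}
H(\tau;s,x):=\E_{s,x}\int_s^T\zeta(\tau,v)\,\alpha(v,X_v)\,dv,\\
\zeta(\tau,v):=(1+p)\lambda(T-\tau)-\lambda(v-\tau)\lambda(T-v).
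\end{gather*}

For a bounded Borel function $f$, the function $V(s,x):=\E_{s,x}\int_s^{t_1}f(v,X_v)dv$ is a strong solution of $\partial_sV+\frac12V_{xx}+\alpha V_x+f=0$; see \cite{Krylov}. By Duhamel's formula and Gronwall's inequality, $V_x$ is continuous and
\begin{equation}\label{e:grad}
|V_x(s,x)|\le C\sqrt{t_1-s}\,\|f\|_\infty ,
\end{equation}
with $C$ depending only on $T$. In particular $H_x$ is bounded and jointly continuous, and so is
$$
\Sigma(t,x):=\zeta(t,t)+H_x(t;t,x)=p\,\lambda(T-t)+H_x(t;t,x).
$$

Consider the deviation to a constant $a\in\{-1,1\}$, with state $X'_v=x+a(v-t)+W_v-W_t$. By the It\^o--Krylov formula, its gain is
$$
\E\int_t^{t+\eps}\big(a-\alpha(v,X'_v)\big)\big(\zeta(t,v)+H_x(t;v,X'_v)\big)dv
=\Sigma(t,x)\,\E\int_t^{t+\eps}\big(a-\alpha(v,X'_v)\big)dv+o(\eps).
$$
On the set $\{a\Sigma>0\}$, the equilibrium property forces $\eps^{-1}\E\int_t^{t+\eps}|a-\alpha(v,X'_v)|dv\to0$. As functions of $(t,x)$, these averages are convolutions with an approximate identity, and they converge to $|a-\alpha|$ in $L^1_{\rm loc}$. Hence
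\begin{equation}\label{e:sign}
\alpha=\sgn\Sigma\quad\text{a.e. on }\{\Sigma\ne0\}.
\end{equation}

\textbf{Step 2.} We show that $\theta=0$. Suppose $\theta>0$. Then $p\neq0$ for a.e.\ $z$, and its sign is $\chi(z):=-\sgn\sin(\pi z/\theta)$. Fix such a $z$, and choose $\eta>0$ with $C\sqrt\eta\,\|\zeta\|_\infty<|p|\min\lambda$.

Suppose $\alpha=\chi(z)$ a.e.\ on $[t_1,T]\times\R$, which is vacuous for $t_1=T$. Then $H(\tau;t_1,\cdot)$ is constant. By \eqref{e:grad}, $\sgn\Sigma(t,\cdot)=\chi(z)$ for $t\in[(t_1-\eta)^+,t_1]$, and \eqref{e:sign} extends the supposition to this interval. After finitely many steps, $\alpha=\chi(z)$ a.e. Consequently $X_s=\xi s+W_s$ with $\xi:=\chi(Z_0)$.

The function $\chi$ is odd, so $\xi$ is a fair sign. Given $\xi$, the variable $Z_0$ has density $1+\xi\chi$ on $[-\frac12,\frac12]$. Therefore
$$
Z':=Z_0+\xi\int_{-1/2}^{Z_0}\chi(y)\,dy
$$
has law $\mathsf u$ and is independent of $(\xi,W)$. Thus $(X_s,Z')$ has law $\bar m_s$. The integral of $\chi$ over any interval is at most $\theta$ in absolute value, and $0\le d_s\le\theta$. Hence $\Wc_2(m_s,\bar m_s)\le2\theta$, and
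$$
\theta=\int_0^TD(s,m_s)\,ds\le\theta/2,
$$
a contradiction.

\textbf{Step 3.} Since $\theta=0$, we have $m=\bar m$, $d_s=0$ and $p=0$. For a.e.\ $z\in[-\frac12,\frac12]$, the diffusion with drift $\alpha$ started at $0$ has density $\varrho(s,\cdot)$ for all $s>0$. Fix such a $z$. Subtracting the two Fokker--Planck equations gives $\partial_x\big((\alpha-\tanh x)\varrho\big)=0$ in distributions. This function is integrable, so $\alpha=\tanh x$ a.e.

Now $\frac12\tanh''+\tanh\cdot\tanh'=0$, so $\tanh X_v$ is a martingale from every starting point. It follows that $H(\tau;s,x)=\tanh x\int_s^T\zeta(\tau,v)dv$, and
$$
\Sigma(t,x)=\frac{(T-t)\lambda(T-t)-(\lambda*\lambda)(T-t)}{\cosh^2x}.
$$
Since $|\alpha|<1$ a.e., \eqref{e:sign} forces $\Sigma\equiv0$. By Lemma \ref{l:exp}, $\lambda$ is exponential.
\end{proof}

\begin{Remark}
In this game an equilibrium with recall is easy to describe. Each agent tosses a coin at time $0$ and plays $+1$ or $-1$ forever, which generates $\bar m$. The two constant actions provide the promises, and under $\hat R$ a deviation gains $O(\eps^2)$. For time-consistent agents the coin can be removed by Markovian projection, as in \cite{Lacker15}. Here the projection is $\tanh x$. It makes later actions depend on the state, and this gives earlier selves a strict incentive to move the state.
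\end{Remark}

\subsection{Deterministic durations}

The second example has one agent, no noise, $d=1$, $T=4$, $U=[0,1]$ and $F=0$. Let
$$
b(s,a)=\beta(s)a,\qquad r(\tau,s,x,a)=-\beta(s)a+\zeta(s)\,a\,\big(c_0(\tau)+c_1(\tau)x\big),
$$
with smooth functions as follows:
\begin{itemize}
\item $0\le\beta\le1$, with $\beta=1$ on $[0,\frac32]$ and $\beta=0$ on $[2,4]$;
\item $\zeta\ge0$ is supported in $[3,4]$ and has integral one;
\item $(c_0,c_1)=(4(1-\tau),0)$ on $[0,2]$, and $(c_0,c_1)=(0,1)$ on $[3,4]$.
\end{itemize}
Assumption \ref{a:main} holds.

\begin{Proposition}\label{p:det}
For every equilibrium with recall of this problem and every $\eps\in(0,1]$, some deviation at $(t,x)=(1-\eps/2,-3\eps/4)$ has $G(\eps)\ge\eps$. Hence Definition \ref{d:eq}(b) cannot hold with Dirac measures $\rho_n$.
\end{Proposition}

\begin{proof}
By Theorem \ref{t:char}, \eqref{e:dpp} holds. The state is nondecreasing, and it is constant after time $2$. Put $\phi:=\int_3^4\zeta(s)\int_Ua\,\Lambda_s(da)\,ds\in[0,1]$. For $s\le3$,
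$$
\Xi_s=-(X_T-X_s)+\phi\,(c_0+c_1X_T).
$$

Every promise is constant on $[3,4]$, so $q=0$ at those times. By \eqref{e:dpp}, $J(3,y)\ge y^+$. A plan started at or before time $3$ thus satisfies $X_T\,\E[\phi|\Gc_3]\ge X_T^+$. So $\phi=1$ on $\{X_T>0\}$ and $\phi=0$ on $\{X_T<0\}$.

Let $s\le2$. Each $k\in\Gamma(s,y)$ comes from a plan, and $k(\tau)=-\E[X_T-y]+4(1-\tau)\E\phi$ for $\tau\le2$. We apply \eqref{e:dpp} with the action $0$ on $[s,2]$.
\begin{itemize}
\item If $y>0$, then $q(\cdot,y)=-4$ on $[0,2]$ and $J(2,y)=-4$. Hence $J(s,y)\ge4(1-s)$, which forces $k(\tau)=4(1-\tau)$ on $[0,2]$.
\item If $y<0$, then $q(\cdot,y)\le0$ on $[0,2]$ and $J(2,y)=0$. Hence $J(1,y)\ge0$, so a plan does not move after time $1$ on $\{X_1<0\}$.
\end{itemize}

Every plan from $(t,x)$ has $X_1\le-\eps/4$. It therefore has $\phi=0$, and $k(t)\le0$ for all $k\in\Gamma(t,x)$. The immediate deviation to the action $1$ for a time $\eps$ costs $\eps$ and reaches $\eps/4>0$. There every promise is worth $4(1-t)=2\eps$ to the deviating self. Hence $G(\eps)\ge\eps$.
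\end{proof}

\begin{Remark}
The self in this example profits from a commitment just long enough to carry her across a discontinuity at which her successors would stop. Such a gain can occur at any single scale. Step 3 of the proof of Theorem \ref{t:char} shows that, for a fixed deviation, the integral of $G(\eps)/\eps$ against $d\eps/\eps$ over $[n^{-2},n^{-1}]$ is nevertheless at most $o(\log n)$.
\end{Remark}

\end{document}
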